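# MemNet-GIANT: Optimal momentum for a Newton-type fully distributed algorithm, and a logarithmic barrier to acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much local acceleration momentum can give to Network-GIANT. We allow any constant linear combination of past iterates, past consensus averages and past local Newton directions, and count worst-case iterations per digit of accuracy in terms of the condition number $\kappa$. Heavy-ball momentum needs $\Theta(\kappa)$ iterations on every network. The order $\sqrt\kappa$ is attainable if and only if the network is a star or a complete graph with product weights. On every other network, the best scheme of memory $q$ needs $\kappa^{(q+1)/(2q+1)+o(1)}$ iterations, and the best scheme of unrestricted memory needs $\Theta(\sqrt\kappa\log\kappa)$. An explicit algorithm, MemNet-GIANT, attains these rates. With one more transmitted vector per iteration, it attains $O(\sqrt\kappa)$ on every network.

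## I. Introduction

In fully distributed optimization, agents minimize an average of private objectives by exchanging vectors with their neighbors. Gradient tracking [1] gives each agent an estimate of the global gradient. Network-GIANT [2], which descends from the server-based algorithm GIANT [3], multiplies this estimate by the inverse of the local Hessian. It thereby uses curvature without transmitting matrices.

Das, Schenato and Dey [4] added a heavy-ball term to obtain HbNet-GIANT, and observed a speed-up in experiments. They left local acceleration open and pointed to a wider class of Newton-type momentum methods. Their later local analysis [5] concerns the algorithm without momentum, and requires the arithmetic and harmonic means of the local Hessians to be close.

Results in neighboring settings suggest that a suitable momentum should give the order $\sqrt\kappa$. The centralized heavy-ball method does so locally [6], and gain-margin arguments show that it is optimal among linear recursions on quadratics [7], [8]. Under a fixed gradient delay the heavy ball does not accelerate, but one more coefficient restores the order $\sqrt\kappa$ [9]. That order is also attainable over networks [10]. Logarithmic overheads occur in the upper bounds for methods with repeated consensus rounds, such as [11], but the corresponding lower bounds do not contain them.

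We therefore ask: *on which networks can momentum, of any order, bring Network-GIANT to the order $\sqrt\kappa$, and what is the best rate on the others?*

### Our contributions

Call a network a *hub network* if it is a star, or a complete graph with weights of the form $w_{ij}=c_ic_j$ for $i\ne j$.

- We determine the optimal worst-case number of iterations per digit near the optimum, for every network with symmetric weights (Theorem 3.6):

| Momentum | Hub networks | All other networks |
|---|---|---|
| Heavy ball | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| Fixed memory $q\ge1$ | $\Theta(\sqrt\kappa)$ | $\kappa^{(q+1)/(2q+1)+o(1)}$ |
| Unrestricted memory | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa\log\kappa)$ |

- We show that the obstruction comes from non-commuting local Hessians. It is present for quadratics in two variables, and absent when the Hessians commute.
- We remove it with one additional transmitted vector, by reflecting each Newton direction in its tracked network average.

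The momentum buffers of our algorithm are a weighted form of aggregated momentum [12]; see [13] for a related use of several time scales. Our lower bounds build on the gain-margin viewpoint of [7], [8] and on Bode's relation between gain and phase [14]. The first row of the table is a network counterpart of the delay result in [9].

### Organization

§II defines the class of schemes and their local rate. §III presents the algorithm, the upper bounds, the lower bounds and the main theorem. §IV concludes. Two lemmas are proved in the appendices.

### Notations

Matrix norms are spectral norms, $J:=\frac1n\mathbf 1\mathbf 1^\top$, and an $n\times n$ matrix acts on $\mathbb C^{np}$ through its Kronecker product with $I_p$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the weight matrix $W$, and $\kappa$ is large in terms of $W$. The *log-length* of $[\omega_1,\omega_2]$ is $\log(\omega_2/\omega_1)$.

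## II. Problem formulation

### A. Problem description

A group of $n\ge2$ agents seeks the minimizer $x^*$ of $\frac1n\sum_if_i(x)$ over $\mathbb R^p$, where $p\ge2$. Agent $i$ holds an iterate $x_i$, a gradient tracker $s_i$ and a direction $[\nabla^2f_i(x_i)]^{-1}s_i$. We stack these as $X$, $S$ and $P$, and the local gradients as $\nabla F(X)$. A *momentum scheme of memory $q$* is

$$
\begin{aligned}
X(t+1)&=\sum_{j=0}^q\big[(\alpha_jI+\gamma_jW)X(t-j)-\eta_jP(t-j)\big],\\
S(t+1)&=WS(t)+\nabla F(X(t+1))-\nabla F(X(t)),
\end{aligned}\tag{1}
$$

with $\sum_j(\alpha_j+\gamma_j)=1$ and $S(0)=\nabla F(X(0))$. The coefficients are arbitrary real numbers, which may depend on $W$ and $\kappa$.

Every such scheme transmits only $x_i$ and $s_i$. The class contains Network-GIANT, its Nesterov-type variants, and HbNet-GIANT,

$$X(t+1)=WX(t)-\eta P(t)+\beta\big(X(t)-X(t-1)\big).$$

### B. Standing assumptions

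**Assumption 2.1** (Consensus weight matrix). $W=[w_{ij}]$ is symmetric and doubly stochastic, its off-diagonal entries are positive exactly on the edges, and $\sigma:=\|W-J\|<1$.

**Assumption 2.2** (Local objectives). Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$. We put $\kappa:=L/\mu$.

The state of (1) consists of the last $q+1$ values of $X$ and of the offset $S-\nabla F(X)$, which sums to zero over the agents. At the optimal fixed point $S=0$. Hence the iteration is differentiable there, and its Jacobian depends on the objectives only through $H_i:=\nabla^2f_i(x^*)$.

Let $\rho$ be the supremum of the spectral radius of this Jacobian under Assumption 2.2. If $\rho<1$, Ostrowski's theorem [15] gives local convergence with any factor larger than $\rho$. For quadratics the iteration is affine, so no factor smaller than $\rho$ holds for all instances and all nearby states.

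The *time constant* of the scheme is $\tau:=1/(1-\rho)$, with $\tau:=\infty$ if $\rho\ge1$. We write $\tau_{\rm HB}$, $\tau_q$ and $\tau_\infty$ for its infimum over all real $(\eta,\beta)$, over all schemes of memory $q$, and over all schemes, respectively.

## III. MemNet-GIANT and its analysis

### A. Key steps of MemNet-GIANT

Fix small constants $c_1,c_2>0$. For $q\ge1$ and $\vartheta\in(0,1]$, define

$$
\delta:=\frac{c_2\vartheta}{q},\qquad \pi_j:=\frac{\delta}{\sqrt\kappa}\,\vartheta^{-2j},\qquad b_0:=\delta^2,\qquad b_j:=\frac{\delta^2}{q}\quad(j\ge1).
$$

**Algorithm 1 (MemNet-GIANT).** Update $S$ as in (1), and set

$$
\begin{aligned}
X(t+1)&=WX(t)-\frac1\kappa\Big(c_1U(t)+\sum_{j=0}^{q-1}b_jY_j(t)\Big),\\
Y_j(t+1)&=(1-\pi_j)Y_j(t)+U(t),\qquad Y_j(0)=0.
\end{aligned}
$$

The *plain* version takes $U=P$. The *reflected* version takes $U=2V-P$, where

$$V(t+1)=WV(t)+P(t+1)-P(t),\qquad V(0)=P(0).$$

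Eliminating the buffers $Y_j$ shows that the plain version is a scheme (1) of memory $q$. For $q=0$ it is Network-GIANT. The reflected version transmits a third vector and lies outside the class (1).

### B. Features of MemNet-GIANT

Put $\Lambda:=I-W$ and $s:=z-1$, where $z$ is the frequency variable. For $|z|>\sigma$, let $Z(s)$ equal $(s+\Lambda)^{-1}$ on $\mathbf 1^\perp$ and zero on $\mathbf 1$, and let $Z:=Z(0)$. The design has three ingredients.

- **Gradient tracking.** The tracker has the transfer matrix
$$\Phi(s):=s(s+\Lambda)^{-1}=J+sZ(s).$$
The error $sZ(s)$ has zero network average, but loses this property once each agent applies its own inverse Hessian.
- **Several time scales.** Each buffer damps the effect of this error in one band of frequencies. The geometric spacing of the $\pi_j$ covers all the relevant bands.
- **Reflection.** Consensus on $X$ applies $\Phi$ a second time. Reflection replaces this factor by $\Phi(2\Phi-I)=J-sZ(s)+2s^2Z(s)^2$, whose first-order error has the opposite sign.

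### C. Convergence of MemNet-GIANT

Let $H:=\operatorname{diag}(H_1,\dots,H_n)$. To a scheme (1) we associate the polynomials

$$
D:=z^{q+1}-\sum_j(\alpha_j+\gamma_j)z^{q-j},\qquad M:=\sum_j\gamma_jz^{q-j},\qquad N:=\sum_j\eta_jz^{q-j},
$$

so that $D(1)=0$, and the characteristic matrix

$$\mathcal C(z):=DI+M\Lambda+NH^{-1}\Phi(s)H.$$

Scaling $H$ does not change $\mathcal C$. Thus $H$ is admissible whenever its spectrum lies in a positive interval whose endpoints have ratio $\kappa$.

**Lemma 3.1.** *The following assertions hold.*

*(a) A number $z$ with $|z|>\sigma$ is an eigenvalue of the Jacobian of (1) if and only if $\mathcal C(z)$ is singular.*

*(b) These conditions are equivalent: (i) the network is a hub network; (ii) $Z=\Delta+\Delta'J+J\Delta'$ for some diagonal matrices $\Delta,\Delta'$; (iii) $Z_{ik}-Z_{jk}=Z_{il}-Z_{jl}$ for all distinct $i,j,k,l$.*

*(c) For the scalar Hessians $(h,1,\dots,1)$, we have $\det\mathcal C=(1+uG)\det(D+M\Lambda+N\Phi)$, where $u:=(h-1)^2/h$, $\Gamma:=N(D+M\Lambda+N\Phi)^{-1}$ and*

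$$G:=\big[(\Gamma\Phi)_{11}-\Gamma_{11}\Phi_{11}\big]+\big[\Gamma_{11}(\Gamma\Phi^2)_{11}-(\Gamma\Phi)_{11}^2\big].\tag{2}$$

*(d) Let $\varphi$ be analytic with positive real part on $\operatorname{Re}\omega>0$, and put $R(\omega):=|\varphi(\omega)|/\omega$ for $\omega>0$. Then $0\le-\omega R'/R\le2$ and, with absolute constants,*

$$|\arg\varphi(\omega)|\lesssim\int_0^\infty\Big|\log\frac{R(t)}{R(\omega)}\Big|\min\Big\{\frac\omega t,\frac t\omega\Big\}\frac{dt}t,\tag{3}$$

$$\int_{\omega_1}^{\omega_2}|\arg\varphi(\omega)|\frac{d\omega}\omega\lesssim1+\log\frac{R(\omega_1)}{R(\omega_2)}.\tag{4}$$

The proof is in Appendix I. We begin with the upper bounds.

**Proposition 3.2.** *For suitable $c_1,c_2$, Algorithm 1 has the following time constants.*

*(a) The plain version with $q\ge0$ and $\vartheta=\kappa^{-1/(4q+2)}$ has $\tau\lesssim(q+1)\kappa^{(q+1)/(2q+1)}$.*

*(b) The reflected version with $q=\vartheta=1$ has $\tau\lesssim\sqrt\kappa$.*

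*(c) The plain version with $q=\vartheta=1$ has $\tau\lesssim\sqrt\kappa$ on a hub network. The same holds on every network if the $H_i$ are required to commute.*

*In (a) and (b), all constants depend only on $\sigma$.*

*Proof.* Let $h(s):=c_1+\sum_jb_j/(s+\pi_j)$. Put $\Psi:=\Phi$ in the plain version and $\Psi:=\Phi(2\Phi-I)$ in the reflected one. Let $z=1+s$ be an eigenvalue with $|z|\ge(1+\sigma)/2$. As in Lemma 3.1(a), there is $X\neq0$ with

$$(s+\Lambda)X=-\kappa^{-1}h(s)U,\qquad P=H^{-1}\Phi HX,\qquad V=\Phi P.$$

If $s=0$, summing over the agents gives $JHX=0$. Then $\Lambda X=0$, and these two equations force $X=0$. So $s\ne0$, and $-s/h$ is an eigenvalue of $\kappa^{-1}\Psi H^{-1}\Phi H$. Hence $s=-h\lambda^2$ for an eigenvalue $\lambda$ of

$$
T:=\frac1{\sqrt\kappa}\begin{pmatrix}0&H^{-1/2}\Phi H^{1/2}\\H^{1/2}\Psi H^{-1/2}&0\end{pmatrix}.
$$

The value $T_0$ of $T$ at $s=0$ is real symmetric. The squares of its nonzero eigenvalues are the eigenvalues of $\kappa^{-1}(\frac1n\sum H_i^{-1})(\frac1n\sum H_i)$. These lie in $[1/\kappa,1]$, by the arithmetic–harmonic mean inequality and the norm bounds.

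For some $K=K(\sigma)\ge1$ we have $\|T\|\le K$ and $\|T-T_0\|\le K|s|$. The Bauer–Fike theorem [16] gives

$$|\lambda|\le K,\qquad \operatorname{dist}(\lambda,\operatorname{spec}T_0)\le K|s|.\tag{5}$$

In particular, $|\lambda|\ge2K|s|$ implies $|\lambda|>1/(2\sqrt\kappa)$.

If $q=0$, then $s=-c_1\lambda^2$ and $|\operatorname{Im}\lambda|\le K|s|\le K^2c_1|\lambda|$. For small $c_1$ it follows that $|z|^2\le1-c_1|\lambda|^2\le1-c_1/(4\kappa)$, as required.

Now let $q\ge1$, and suppose that $|z|\ge1-r$, where $r:=c_3\pi_0$. We choose $c_3$ and $c_1$ small, and then $c_2$ small in terms of $c_1$. A contradiction will give $\tau\le1/r$, which is the claimed bound in each case.

*Step 1: locating $s$.* We have $\operatorname{Re}s\ge-r-|s|^2/2$. Since $2r\le\pi_j\le1$, we also have $|s+\pi_j|\ge\max\{\pi_j/2,|s|/3\}$. Using $\sum b_j\le2\delta^2$ and $18\delta^2\le c_1$, we get

$$
|h|\le c_1+\frac{6\delta^2}{|s|},\qquad \operatorname{Re}h\ge m:=\frac12\Big(c_1+\sum_j\frac{b_j\pi_j}{(|s|+\pi_j)^2}\Big).\tag{6}
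$$

The inequality $|s|\le K^2|h|$ now gives $|s|\le2K^2c_1$. Therefore $|\lambda|/|s|=(|s||h|)^{-1/2}$ exceeds any prescribed constant, and $|\lambda|>1/(2\sqrt\kappa)$.

It follows that $|s|\ge\pi_0/32$. Indeed, otherwise $|h|\ge\delta^2/(8\pi_0)$, and $|\lambda|^2=|s|/|h|<1/(4\kappa)$.

*Step 2: a phase inequality.* Take real parts in $s=-h\lambda^2$, and use $\big|\lambda^2-|\lambda|^2\big|=2|\lambda||\operatorname{Im}\lambda|$. This gives

$$m\le\operatorname{Re}h\le|h|\Big(-\frac{\operatorname{Re}s}{|s|}+\frac{2|\operatorname{Im}\lambda|}{|\lambda|}\Big).\tag{7}$$

By (6) and Step 1, with an absolute constant $C$,

$$|h|r/|s|\le Cc_3m,\qquad |h||s|\le2K^2c_1^2+6c_2^2.\tag{8}$$

Both quantities are arbitrarily small multiples of $m$.

*Step 3: proof of (a).* By (5), the last term in (7) is at most

$$2K|s|^{1/2}|h|^{3/2}\le CK\big(c_1^{3/2}+\delta^3/|s|\big).$$

If $|s|\ge\delta\vartheta^2$, then $\delta^3/|s|\le c_2^2$. Otherwise $\pi_0/32\le|s|\le\delta\vartheta^2=\pi_{q-1}/\vartheta$, so $|s|/\pi_j\in[\vartheta/32,1/\vartheta]$ for some $j$. The corresponding term in (6) gives $m\ge\delta^3/(256c_2|s|)$. In both cases the right side of (7) is smaller than $m$, a contradiction.

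*Step 4: proof of (b) and (c).* We claim that, for a constant $K'$ independent of $c_1,c_2,c_3$,

$$|\operatorname{Im}\lambda|\le K'\big(|\operatorname{Re}s|+|s||\lambda|\big).\tag{9}$$

Given (9) and $|\lambda|\ge2K'|s|$, the right side of (7) is at most $|h|\big(2r/|s|+(2K'+1)|s|\big)$. By (8), this is smaller than $m$. It remains to check (9).

In the reflected version, $\|T-T^*\|\le\|\Psi-\Phi^*\|=O(|\operatorname{Re}s|+|s|^2)$, with a constant depending only on $\sigma$. This gives (9).

On a hub network, use Lemma 3.1(b). The matrices $\Delta$ and $\Delta'$ commute with $H$. With $E:=I+s\operatorname{diag}(\Delta',\Delta')$, we obtain $T=ET_0E+O(|s|\kappa^{-1/2}+|s|^2)$. By Step 1, the singular matrix $E^{-1}(T-\lambda)E^{-1}$ equals $T_0-\lambda+O(|s||\lambda|)$, and (9) follows.

Commuting Hessians reduce to scalar ones. Then $\operatorname{spec}T_0=\{0,\pm\nu\}$, where $\kappa\nu^2\ge n^{-2}\max_iH_i/\min_iH_i$. Hence $\|T-T_0\|\le nK|s|\nu$. Since $\nu\le2|\lambda|$ by (5) and Step 1, (9) follows again. ∎

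### D. Limits of momentum

Fix any scheme (1) with $\tau<\infty$. Put

$$r:=\min\{1/\tau,(1-\sigma)/2\},\qquad \mathbb E:=\{|z|>1-r\},\qquad\omega:=z-(1-r)=s+r.$$

Then $\det\mathcal C\ne0$ on $\mathbb E$ for every admissible $H$. It suffices to prove our lower bounds for $1/r$.

The instance $H=I$ shows that, for every nonzero eigenvalue $l$ of $\Lambda$, the functions

$$D+N\qquad\text{and}\qquad D+lM+\frac{sN}{s+l}\tag{10}$$

have no zeros in $\mathbb E$. Their leading term is $z^{q+1}$, so they are positive for real $z>1-r$.

We use Carathéodory's classical inequalities. If $g$ is analytic with positive real part on $\mathbb E\cup\{\infty\}$ and $g(\infty)=1$, then its coefficients in powers of $1/z$ have modulus at most $2$, and

$$\omega/4\le|g|\le4/\omega\qquad(0<\omega\le2).\tag{11}$$

**Proposition 3.3.** *On every network, $\tau_\infty\gtrsim\sqrt\kappa$ and $\tau_{\rm HB}\gtrsim\kappa$, even for commuting Hessians.*

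*Proof.* Let $u_*:=(\kappa-1)^2/\kappa$. Taking multiples of the identity as Hessians, Lemma 3.1(c) gives $1+uG\ne0$ on $\mathbb E$ for $0\le u\le u_*$. Thus $1+u_*G$ omits $(-\infty,0]$, and $g:=\sqrt{1+u_*G}$ has positive real part, with $g(\infty)=1$. By (11),

$$|G|\lesssim\frac1{\kappa\omega^2}\qquad(0<\omega\le2).\tag{12}$$

At $z=1$ we have $\Phi=\Gamma\Phi=J$, so $G=(n-1)/n^2$. Hence $r\lesssim\kappa^{-1/2}$.

For HbNet-GIANT, $D=(z-1)(z-\beta)$, $M=z$ and $N=\eta z$. The roots $z_1,z_2$ of $D+N$ have product $\beta$ and modulus at most $1-r$. Since $1-\beta\le|1-z_1|+|1-z_2|$, we get

$$\eta=(1-z_1)(1-z_2)\ge r(1-\beta)/2>0.$$

It therefore suffices to prove $\eta\kappa\lesssim1-\beta$.

As $z\to\infty$, we have $\Phi_{1j}=w_{1j}/z+O(z^{-2})$ and $\Gamma_{1j}=\eta w_{1j}/z^2+O(z^{-3})$ for $j\ne1$. The first bracket in (2) equals $\sum_{j\ne1}\Gamma_{1j}\Phi_{1j}$. The second is unchanged when $\Phi$ is replaced by $\Phi-I$, so it is $O(z^{-4})$. The coefficient of $z^{-3}$ in $g$ is therefore $\frac12u_*\eta\sum_{j\ne1}w_{1j}^2$. Hence $\eta\kappa\lesssim1$, and only the case of small $1-\beta$ remains.

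Near $(z,\beta,\eta)=(1,1,0)$, the matrix $\Gamma/\eta-zJ/(D+N)$ is analytic. Since $J$ has rank one, the double pole in (2) cancels, so $\Xi:=(D+N)G/\eta$ is analytic too. At $(\beta,\eta)=(1,0)$,

$$\Xi=\frac zn(1-\Phi_{11})+O(s^2)=z\Big(\frac{n-1}{n^2}-\frac{Z_{11}}ns\Big)+O(s^2),\qquad Z_{11}>0.$$

For small $1-\beta$, $\eta$ and $\gamma$, the function $D+N+\gamma\Xi$ has two zeros near $1$. Their product $\Pi$ is analytic in $(\beta,\eta,\gamma)$, and equals $\beta$ when $\gamma=0$.

At $(\beta,\eta)=(1,0)$, the monic quadratic with these zeros is $s^2+\gamma(\Xi(1)+\Xi'(1)s)+O(\gamma^2)$. Evaluating at $z=0$ gives $\partial_\gamma\Pi=Z_{11}/n$. Thus $\Pi\ge\beta+\gamma Z_{11}/(2n)$ for $0\le\gamma\le\bar\gamma$, where $\bar\gamma$ depends only on $W$.

For $\gamma=\eta u$ with $u\le u_*$, the two zeros are eigenvalues, so $\Pi<1$. Hence $\min\{\bar\gamma,\eta u_*\}\le2n(1-\beta)/Z_{11}$. For small $1-\beta$, this is the required bound. ∎

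Suppose now that the network is not a hub network. By Lemma 3.1(b), we may label the agents so that $d:=Z(e_2-e_1)$ satisfies $d_3\ne d_4$. Put $\varepsilon:=3/(2\kappa)$, let $O_\theta$ be the rotation through $\theta$, and consider the admissible instances

$$
H_1=\begin{pmatrix}\varepsilon&0\\0&1\end{pmatrix},\quad H_2=O_\theta H_1O_\theta^\top,\quad H_{3},H_4=\begin{pmatrix}1&\pm\frac12\\\pm\frac12&1\end{pmatrix},\quad H_i=I\ \ (i>4).\tag{13}
$$

For $p>2$, pad these matrices with an identity block, which we ignore below.

The coefficients of $e^{\pm2i\theta}$ in $H_2$ have rank one, and $\det H$ does not depend on $\theta$. So for any fixed matrices $\mathcal A,\mathcal B$, the determinant of $\mathcal A+H^{-1}\mathcal BH$, being a constant multiple of $\det(H\mathcal A+\mathcal BH)$, is a trigonometric polynomial of degree at most two in $2\theta$.

Consequently $(1+t^2)^2\det\mathcal C$ is a polynomial in $t=\cot\theta$ of degree at most four. For $z\in\mathbb E$ it has no real roots, and its leading coefficient $\det\mathcal C|_{\theta=0}$ is nonzero. As $z\to\infty$, its roots tend to $i,i,-i,-i$. Therefore exactly two roots $t_1,t_2$ lie in the upper half-plane for every $z\in\mathbb E$. By the argument principle,

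$$\varphi:=\frac{2i}{t_1+t_2}$$

is analytic on $\mathbb E\cup\{\infty\}$. It has positive real part, and $\varphi(\infty)=1$. We regard $\varphi$ as a function of $\omega$ and put $R:=|\varphi|/\omega$, so that Lemma 3.1(d) applies.

The next lemma relates $\varphi$ to the scheme through the rational functions

$$a:=\frac DM,\qquad y:=\frac{sN}M,\qquad v:=\frac{\varepsilon D}N,\qquad\text{which satisfy}\quad vy=\varepsilon sa.$$

**Lemma 3.4.** *Let $\varpi:=|s|+|a|+|y|+|v|+\varepsilon$. There are $\varpi_0,C_1,C_2>0$, depending only on $W$, such that at every real $z\ge1$ with $\varpi\le\varpi_0$:*

*(a) $G=\dfrac{\varepsilon}{\varepsilon+v}\Big(\dfrac{n-1}{n^2}+O(\varpi)\Big)$;*

*(b) $|\varphi|^2\lesssim\varpi$, and $|\varphi|^2+O(|\varphi|^3)=(C_1+O(\varpi))v+(C_2+O(\varpi))y+O(\varepsilon+|sa|)$;*

*(c) $|s+a|\lesssim|\operatorname{Im}\varphi|+|\varphi|^2+|v|+|y|+\varepsilon+s^2+a^2$.*

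The proof is in Appendix II. We will show that stability forces $a>0$. Then (c) keeps $\arg\varphi$ away from zero over many scales, and Lemma 3.1(d) turns this into a loss of rate.

**Proposition 3.5.** *If the network is not a hub network, then $\tau_\infty\gtrsim\sqrt\kappa\log\kappa$. Moreover, for every $q\ge0$ and $\xi\in(0,1)$,*

$$\tau_q\ge c(W,q,\xi)\,\kappa^{\frac12+\frac1{2+4q/\xi}}.$$

*Proof.* By (10), $M(1)$ and $N(1)$ are nonzero. So $s=a=y=v=0$ at $\omega=r$, and Lemma 3.4(b) gives $|\varphi(r)|^2\lesssim\varepsilon$. Hence

$$1/r\gtrsim\sqrt\kappa\,R(r),\tag{14}$$

and we must bound $R(r)$ from below. Recall that $R$ is nonincreasing, and that $R\ge1/4$ on $(0,2]$ by (11).

*Step 1: Lemma 3.4 applies as long as $\varphi$ is small.* Fix a small constant $\varphi_0$, and let $\omega_*$ be the first $\omega>r$ with $|\varphi|=\varphi_0$. It exists, and $2r<\omega_*\le4\varphi_0$.

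Consider a point of $[r,\omega_*]$ at which $\varpi\le\varpi_0$, decreasing $\varpi_0$ if necessary. From $vy=\varepsilon sa$ we get $\min\{|v|,|y|\}\le\varepsilon+|sa|$. Lemma 3.4(b) then gives $|v|+|y|\lesssim|\varphi|^2+\varepsilon+|sa|$. Insert this in Lemma 3.4(c), use $s\le4|\varphi|$, and absorb the terms $|sa|$ and $a^2$. We obtain

$$|a|\lesssim|\varphi|+\varepsilon,\qquad|v|+|y|\lesssim|\varphi|^2+\varepsilon.\tag{15}$$

For small $\varphi_0$, this implies $\varpi\le\varpi_0/2$. Rational functions are continuous into the Riemann sphere, so $\varpi\le\varpi_0$ and (15) hold on all of $[r,\omega_*]$. On this interval, (12) and Lemma 3.4(a) also give

$$\omega^2\lesssim\varepsilon+|v|.\tag{16}$$

*Step 2: the sign of $a$.* Fix a large constant $C_0$, and let $\omega_b$ be the last point of $[r,\omega_*]$ at which $|v|\le C_0\varepsilon$. On $[r,2r]$ we have $|\varphi|\le2|\varphi(r)|$, so $\omega_b\ge2r$ by (15). By (16), $\omega_b\lesssim\kappa^{-1/2}$.

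If $\omega_b=\omega_*$, then $R(r)\ge\varphi_0/\omega_*\gtrsim\sqrt\kappa$, and both claims follow from (14). We therefore assume $\omega_b<\omega_*$, and work on $[\omega_b,\omega_*]$.

Here $|D|\ge C_0|N|$ and $D+N>0$, so $D>0$. The second function in (10) equals $M\big(a+l+y/(s+l)\big)$, and the bracket is positive. Hence $M>0$, and so $a>0$.

By (15), $\varepsilon\lesssim|v|\lesssim|\varphi|^2$, and also $|y|\le sa$. Lemma 3.4(b) gives $|\varphi|^2\lesssim|v|+s|\varphi|$, so $|\varphi|^2\asymp|v|$ by (16).

Put $A:=|\arg\varphi|+|\varphi|$. Lemma 3.4(c) now reads $s+a\lesssim|\varphi|A$. Since $a>0$ and $s\ge\omega/2$,

$$\frac1R+\frac a{|\varphi|}\lesssim A.\tag{17}$$

In particular $sa/|\varphi|^2\lesssim A/R$, and Lemma 3.4(b) yields

$$\Big|\log\frac{|\varphi|^2}{C_1|v|}\Big|\lesssim|\varphi|+\frac\varepsilon{|v|}+\frac AR.\tag{18}$$

*Step 3: unrestricted memory.* We may assume $R(r)\le\kappa^{1/8}$. Then $[\omega_b,\kappa^{-1/3}]\subset[\omega_b,\omega_*]$, and on the smaller interval $|\varphi|R=\omega R^2\le\kappa^{-1/12}$. There, (17) gives $1/R\lesssim|\arg\varphi|$.

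By (4), the subinterval on which $2^{-j-1}R(r)<R\le2^{-j}R(r)$ has log-length $O(2^{-j}R(r))$. Summing over $j\ge0$ gives $\frac16\log\kappa-O(1)\lesssim R(r)$. No constant so far depends on $q$, so (14) proves the first claim.

*Step 4: memory $q$.* Constants may now depend on $q$ and $\xi$. For each root $\zeta$ of $D$ or $N$ in the variable $\omega$, delete $(|\zeta|/2,2|\zeta|)$ from $[\omega_b,\omega_*]$. This removes log-length $O(1)$ and leaves at most $2q+2$ intervals. On each such interval $[\omega_1,\omega_2]$,

$$|v|=\mathrm{const}\cdot\omega^k\exp O(\omega_1/\omega+\omega/\omega_2),$$

where $k$ is the number of roots of $D$ of modulus below $\omega_1$, minus the corresponding number for $N$. Thus $R^2\asymp\mathrm{const}\cdot\omega^{k-2}$.

Write $R_b:=R(\omega_b)$ and $R_*:=R(\omega_*)$. Since $R$ is nonincreasing, the intervals with $k\ge3$ have log-length $O(1)$. Those with $k\le1$ have total log-length at most $2\log(R_b/R_*)+O(1)$.

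At most $q$ intervals have $k=2$. Indeed, at least two of the $q+1$ roots of $D$ precede the first such interval, and at least one more lies between any two of them.

Consider an interval with $k=2$. Put $R_1:=R(\omega_1)$ and

$$\Omega(\omega):=(\omega_1/\omega)^\xi+(\omega/\omega_2)^\xi,\qquad K_0:=\max_{[\omega_1,\omega_2]}A/\Omega.$$

On this interval $R\asymp R_1$, $|\varphi|\lesssim\omega/\omega_2$ and $\varepsilon/|v|\lesssim(\omega_1/\omega)^2$. By (18),

$$|\log R(\omega)-\mathrm{const}|\lesssim(1+K_0/R_1)\,\Omega(\omega).$$

This bound extends to all $\omega>0$, because its left side is $O(1)$ at the endpoints and $|\omega R'/R|\le2$. The kernel in (3) maps $\Omega$ to $2\Omega/(1-\xi^2)$. Hence (3) gives $K_0\lesssim1+K_0/R_1$.

If $R_1$ exceeds a large constant, then $K_0\lesssim1$, and (17) at $\omega=\sqrt{\omega_1\omega_2}$ gives $1/R_1\lesssim(\omega_1/\omega_2)^{\xi/2}$. Otherwise, integrating (17) against $d\omega/\omega$ and using (4) shows that the log-length is $O(1)$. In either case the log-length is at most $(2/\xi)\log R_b+O(1)$.

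Adding the contributions of all the intervals,

$$\log\frac{\omega_*}{\omega_b}\le\frac{2q}\xi\log R_b+2\log\frac{R_b}{R_*}+O(1).$$

Finally, $\omega_*=\varphi_0/R_*$, $\omega_b\asymp\kappa^{-1/2}/R_b$ and $R_*\ge1/4$. Therefore $\frac12\log\kappa\le(1+2q/\xi)\log R_b+O(1)$. Since $R(r)\ge R_b$, the second claim follows from (14). ∎

We can now state the main result.

**Theorem 3.6.** *Under Assumptions 2.1 and 2.2, the following hold as $\kappa\to\infty$.*

1. *On every network, $\tau_{\rm HB}\asymp\kappa$.*
2. *On a hub network, $\tau_q\asymp\tau_\infty\asymp\sqrt\kappa$ for every $q\ge1$.*
3. *On every other network, $\tau_q=\kappa^{(q+1)/(2q+1)+o(1)}$ for each fixed $q$, and $\tau_\infty\asymp\sqrt\kappa\log\kappa$. Plain MemNet-GIANT attains the latter order with $q=\lceil\log\kappa\rceil$.*
4. *On every network, reflected MemNet-GIANT with one buffer has $\tau\lesssim\sqrt\kappa$.*

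*Proof.* Propositions 3.3 and 3.5 give the lower bounds, on letting $\xi\uparrow1$. Proposition 3.2 gives the upper bounds. Its case $q=0$ is HbNet-GIANT with $\beta=0$, and $\kappa^{1/(4q+2)}\le e^{1/4}$ when $q=\lceil\log\kappa\rceil$. ∎

**Remark 3.1.** A common linear change of variables conjugates $H^{-1}\Phi H$. So the results hold unchanged if we assume only that $H_0\preceq H_i\preceq\kappa H_0$ for some unknown $H_0\succ0$. Thus $\kappa$ measures the disagreement between the local Hessians, and ill-conditioning that they share costs nothing.

**Remark 3.2.** Proposition 3.2(b) uses only the symmetry of $W$, the identity $W\mathbf 1=\mathbf 1$ and the value of $\sigma$. As in [10], we may replace $W$ by a Chebyshev polynomial in $W$ of degree $O((1-\sigma)^{-1/2})$ that brings $\sigma$ below $1/2$. The reflected version then needs $O\big(\sqrt{\kappa/(1-\sigma)}\big)$ communication rounds per digit near the optimum, with an absolute constant.

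**Remark 3.3.** The lower bounds are worst-case statements about the class (1), whose coefficients are constant in time and common to all agents. They are compatible with the speed-up that [4] observes on homogeneously distributed data. The upper bounds are local, and no global convergence is claimed for Algorithm 1.

## IV. Conclusion

Within the class (1), momentum fully accelerates Network-GIANT only on stars and on complete graphs with product weights. On every other network, memory $q=0,1,2,\dots$ gives the exponents $1,\frac23,\frac35,\dots$, and a logarithmic factor remains however much memory is used. Tracking and reflecting the Newton direction removes the loss with a single buffer.

Two questions remain open: whether the $o(1)$ in the fixed-memory exponent can be dropped, and whether the reflected algorithm can be made globally convergent at the same rate.

## Appendix I: Proof of Lemma 3.1

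**(a)** The linearized offset $\tilde S=S-HX$ obeys $\tilde S(t+1)=W\tilde S(t)-\Lambda HX(t)$ and sums to zero. For a mode proportional to $z^t$ with $|z|>\sigma$, this is equivalent to $\tilde S=-Z(s)\Lambda HX$, that is, to $S=\Phi HX$. The first line of (1) then becomes $\mathcal C(z)X=0$.

**(b)** Condition (ii) says that $Z_{ij}=u_i+u_j$ for all $i\ne j$, for some vector $u$. It implies (iii), and it always holds for $n=2$. For $n\ge3$, condition (iii) makes $u_i:=(Z_{ij}+Z_{ik}-Z_{jk})/2$ independent of the distinct indices $j,k\ne i$, which gives (ii).

Next, (ii) is equivalent to the existence of a diagonal $\Delta$ and a vector $\nu$ with $\sum\nu_i=1$ such that $\Lambda\Delta=I-\nu\mathbf 1^\top$. In one direction, multiply (ii) by $\Lambda$. In the other, multiply by $Z$ and symmetrize. Both sides of this identity have zero column sums, so it amounts to

$$w_{ij}\Delta_j=\nu_i\qquad(i\ne j).$$

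If some $\Delta_k=0$, then $\nu=e_k$, all other $\Delta_j$ are nonzero, and the graph is a star with center $k$. Otherwise, symmetry shows that $\nu_i\Delta_i$ is a nonzero constant $C$, and $w_{ij}=|\nu_i||\nu_j|/|C|$.

Conversely, for a star take $\nu=e_k$, $\Delta_k=0$ and $\Delta_j=1/w_{kj}$. For product weights take $\nu_i=c_i/\sum_lc_l$ and $\Delta_j=1/(c_j\sum_lc_l)$.

**(c)** We have

$$H^{-1}\Phi H-\Phi=[e_1,\Phi e_1]\begin{pmatrix}-u\Phi_{11}&h^{-1}-1\\h-1&0\end{pmatrix}[e_1,\Phi e_1]^\top.$$

The two off-diagonal entries have sum $u$ and product $-u$. The matrices $\Gamma$ and $\Phi$ are symmetric and commute, so Sylvester's determinant identity gives (2).

**(d)** The bounded harmonic function $\arg\varphi$ is the Poisson integral of its boundary values $\psi(t)\in[-\pi/2,\pi/2]$ at the points $it$. For $t>0$ put $g(t):=\pi-\psi(t)+\psi(-t)$, so that $|\psi(t)+\psi(-t)|\le g(t)\le2\pi$. Write $k(\omega,t):=\min\{\omega/t,t/\omega\}$. The Poisson formula and the Cauchy–Riemann equations give

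$$
|\arg\varphi(\omega)|\le\frac1\pi\int_0^\infty k(\omega,t)g(t)\frac{dt}t,\qquad
\ell(\omega):=-\frac{\omega R'}R=\frac1\pi\int_0^\infty\frac{2\omega^2t^2}{(\omega^2+t^2)^2}g(t)\frac{dt}t.
$$

The second kernel has integral one, so $0\le\ell\le2$. It is also bounded below by an absolute constant when $\omega\in[t,2t]$. Fubini's theorem therefore gives

$$|\arg\varphi(\omega)|\lesssim\int_0^\infty k(\omega,t)\ell(t)\frac{dt}t.$$

Integration by parts on each side of $\omega$ yields (3). To obtain (4), integrate over $\omega\in[\omega_1,\omega_2]$. The points $t$ in this interval contribute at most $2\log(R(\omega_1)/R(\omega_2))$, and the others contribute at most $4$. ∎

## Appendix II: Proof of Lemma 3.4

**(a)** Put $g:=N/(D+N)=\varepsilon/(\varepsilon+v)$ and $b:=N/M$. The matrix $\Gamma$ has eigenvalue $g$ on $\mathbf 1$, and eigenvalues $b/(a+l+y/(s+l))=O(|b|)$ on $\mathbf 1^\perp$. Hence

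$$(\Gamma\Phi)_{11}=\frac gn+O(|y|),\quad\Gamma_{11}=\frac gn+O(|b|),\quad(\Gamma\Phi^2)_{11}-\Phi_{11}=\frac{g-1}n+O(s).$$

Substitute these in (2), and use $bs=y$, $b(1-g)=ag$ and $y=g(y+as)$. The result is $G=g(n-1)/n^2+O(|g|\varpi)$.

**(b) and (c).** We normalize the determinant, expand it, and then locate its roots.

*Normalization.* For the instances (13), let $E_j$ be the $j$th elementary symmetric function of the eigenvalues of $\Phi(a)H^{-1}\Phi(s)H$. Since $N(D+M\Lambda)^{-1}=(N/D)\Phi(a)$, we have the identity of rational functions

$$\det\mathcal C=\varepsilon^{-2}N^2M^{2n-2}\prod_{l\ne0}(a+l)^2\cdot\mathcal F,\qquad
\mathcal F:=v^2+v\,\varepsilon E_1+\sum_{j\ge2}y^{j-2}\frac{\varepsilon^2E_j}{(as)^{j-2}}.$$

The prefactor does not depend on $\theta$.

Let $B$ have the columns $B_1:=e_1\otimes(1,0)^\top$ and $B_2:=e_2\otimes(\cos\theta,\sin\theta)^\top$. Then $H^{-1}-\varepsilon^{-1}BB^\top$ does not depend on $\varepsilon$, so $\varepsilon E_1$ and all the $\varepsilon^2E_j$ are polynomials in $\varepsilon$. Moreover, all but two eigenvalues of $\Phi(s)\otimes I_2$ are divisible by $s$. By the Cauchy–Binet formula, $E_j$ is divisible by $(as)^{j-2}$.

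Thus $\mathcal F$ is analytic near the origin in the *independent* variables $(s,a,y,v,\varepsilon)$, and this function depends only on $W$. By the observation after (13), we may write $\mathcal F=\sum_{j=0}^4\mathcal F_j\sin^j\theta\cos^{4-j}\theta$. Here $\mathcal F_0$ and $\mathcal F_1$ are the value and the derivative at $\theta=0$.

*Expansion.* At $\varepsilon=0$ we have $\varepsilon E_1=\operatorname{tr}Q$ and $\varepsilon^2E_2=\det Q$, where $Q:=B^\top\Phi(s)H\Phi(a)B$. Write $\bar H:=\frac1n\sum H_i\succ0$. At the origin, $\mathcal F=n^{-2}\sin^2\theta\det\bar H$. So there $\mathcal F_0=\mathcal F_1=0$ and $\mathcal F_2>0$. Also $\partial_v\mathcal F_0=\operatorname{tr}Q=2(n-2)/n^2>0$.

Replacing $B_2$ by $B_2-B_1$ does not change $\det Q$, and

$$\Phi(s)(B_2-B_1)=\frac\theta n\,\mathbf 1\otimes(0,1)^\top+s\,d\otimes(1,0)^\top+O(\theta^2+s^2).$$

At $\theta=0$ this vector is $O(|s|)$, so $\det Q=O(|sa|)$. Since $\bar H$ is diagonal at $\theta=0$, the same expansion gives

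$$\partial_\theta\det Q\big|_{\theta=0}=\chi(s+a)+O(s^2+a^2),\qquad\chi:=\frac{n-2}{n^2}\cdot\frac{d_3-d_4}{2n}\ne0.$$

We also need $\partial_y\mathcal F_0=\varepsilon^2E_3/(as)$ to be positive at the origin. Take $a=s$ real and $\theta=0$. Then $E_3=\operatorname{tr}\big(\wedge^3H^{-1}\cdot\wedge^3(\Phi H\Phi)\big)$, which is monotone in each of the two positive semidefinite factors. Let $H'$ be the diagonal part of $H$. Since $H'/2\preceq H\preceq3H'/2$, the value of $E_3$ is at least $1/27$ of its value for $H'$.

For $H'$ the two coordinates decouple, and the second contributes an eigenvalue $1$. So $E_3$ for $H'$ is at least $E_2$ for the first coordinate alone. As $\varepsilon\to0$, the latter quantity times $\varepsilon^2$ tends to the Gram determinant of $\Phi e_1$ and $\Phi(e_2-e_1)$, restricted to the agents $3,\dots,n$. Up to $O(|s|^3)$, this equals $s^2$ times the Gram determinant of the restrictions of $\mathbf 1/n$ and $d$. That determinant is positive because $d_3\ne d_4$.

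Altogether, for some positive constants $k_0,k_1,k_2$,

$$
\begin{aligned}
\mathcal F_0&=(k_1+O(\varpi))v+(k_2+O(\varpi))y+O(\varepsilon+|sa|),\\
\mathcal F_1&=\chi(s+a)+O(|v|+|y|+\varepsilon+s^2+a^2),\\
\mathcal F_2&=k_0+O(\varpi).
\end{aligned}\tag{19}
$$

*The roots.* Apply the Weierstrass preparation theorem in the variable $\tan\theta=1/t$. It gives

$$(1+t^2)^2\mathcal F=\sum_j\mathcal F_jt^{4-j}=(1+m_1t+m_0t^2)(g_0t^2+g_1t+g_2).$$

The coefficients are real analytic, with $m_0,m_1=O(\varpi)$ and $g_0=k_0+O(\varpi)$. Moreover $\mathcal F_0=m_0g_0$ and $\mathcal F_1=m_1g_0+m_0g_1$.

At the values of $(s,a,y,v)$ coming from the scheme, this real polynomial has degree four and no real roots. So each factor has exactly one root in the upper half-plane. The root of the second factor is bounded. Write the root of the first as $1/\zeta$, so that $m_0=|\zeta|^2$ and $m_1=-2\operatorname{Re}\zeta$. Then $\varphi=2i\zeta(1+O(|\zeta|))$. It follows that $|\varphi|^2\lesssim\varpi$ and

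$$|\varphi|^2+O(|\varphi|^3)=4\mathcal F_0/g_0,\qquad|\mathcal F_1|\lesssim|\operatorname{Im}\varphi|+|\varphi|^2.$$

Together with (19), these prove (b) and (c). ∎

## References

[1] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2018.

[2] A. Maritan, G. Sharma, L. Schenato and S. Dey, "Network-GIANT: Fully distributed Newton-type optimization via harmonic Hessian consensus," arXiv:2305.07898.

[3] S. Wang, F. Roosta-Khorasani, P. Xu and M. W. Mahoney, "GIANT: Globally improved approximate Newton method for distributed optimization," arXiv:1709.03528.

[4] S. Das, L. Schenato and S. Dey, "HBNET-GIANT: A communication-efficient accelerated Newton-type fully distributed optimization algorithm," arXiv:2511.13584.

[5] S. Das, L. Schenato and S. Dey, "On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm," arXiv:2602.14830.

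[6] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, 1964.

[7] V. Ugrinovskii, I. R. Petersen and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, 2023.

[8] W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882.

[9] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

[11] Y. Tian, G. Scutari, T. Cao and A. Gasnikov, "Acceleration in distributed optimization under similarity," arXiv:2110.12347.

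[12] J. Lucas, S. Sun, R. Zemel and R. Grosse, "Aggregated momentum: Stability through passive damping," *ICLR*, 2019.

[13] D. Yarotsky, "Corner gradient descent," arXiv:2504.12519.

[14] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[15] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
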